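# Sharp Worst-Case Speed Reserves for Collision Avoidance in Close-Packed Mean-Field Swarm Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-field policy treats robots as points, and a collision avoidance subroutine needs spare speed to execute its commands. We determine how much is needed in the worst case for $N$ velocity-controlled discs in the plane at close packing. We construct one fixed randomized policy whose state-action distribution cannot be reproduced with both speed reserve and Wasserstein error below $\exp(-C\sqrt{\log N})$. In particular, no polynomial approximation rate holds. Conversely, a centralized subroutine based on nested lanes attains $\exp(-c\sqrt{\log N})$ when there are no walls, the endpoints are collision-free, and every snapshot of the plan can be made collision-free by a polynomially small displacement. For a large fixed number $k$ of generic actions, and density within $k^{-C}$ of close packing, the optimal rate is $N^{-\Theta(1/\log k)}$. The lower bounds apply to all collision-free motions.

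## I. Introduction

Mean-field control (MFC) makes large swarms tractable by controlling their distribution. Cui, Li, Fabian and Koeppl [1] apply it to physical robots by passing the commands of a randomized policy to a collision avoidance subroutine. Their Theorem 2 proves asymptotic optimality for $N$ discs of radius $r=o(1/N)$. The subroutine is modeled as a map that separates the agents at each decision epoch. For the motion between epochs, they suggest keeping the commands somewhat below top speed. We call this difference the *speed reserve*, and ask how small it can be when the radius is as large as packing permits.

Related guarantees in motion planning concern constant factors. Demaine et al. [2] obtain constant stretch for well-separated discs, and show that densely packed discs can require stretch $\Omega(N^{1/4})$. Chinta, Han and Yu [3] obtain constant-factor routing at area fractions above one half. Guo and Yu [4] reach an asymptotic ratio of at most $1.5$ on random grid instances with up to half of the vertices occupied. On the continuum side, Bindini and Bouchitté [5] derive a static hard-sphere limit. Shnirelman [6] approximates interpenetrating incompressible flows by classical ones in dimension at least three. None of these results gives the rate at which the reserve vanishes.

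Our construction sorts pairs of streams into lanes, sorts the resulting groups into finer lanes, and continues in this way. This is the idea of higher-order lamination from the calculus of variations, see [7]. The closest lower bounds we know are those of Rüland and Tribuzio [8] and of Raiţă, Rüland and Tissot [9]. They use Fourier iterations to bound certain microstructure energies between $\exp(-C_a|\log\epsilon|^{1/2+a})$, for every small $a>0$, and $\exp(-c|\log\epsilon|^{1/2})$. In their problems, a fixed set of phases forces infinitely many laminations. Here any $k$ streams can be separated in $\lceil\log_2k\rceil$ stages, and the difficulty is to show that no other motion does substantially better.

We prove three results.

1. If every snapshot of a straight-line plan with collision-free endpoints can be repaired by a displacement $\tau\ge r$, then a reserve $C\exp(-c\sqrt{\log(1/\tau)})$ suffices in the open plane (Theorem 2).
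2. For $k\ge k_0$ generic actions and density within $k^{-C}$ of close packing, the optimal rate is $N^{-\Theta(1/\log k)}$ (Corollary 1).
3. At close packing, the worst-case rate over action distributions is $\exp(-\Theta(\sqrt{\log N}))$. One fixed distribution attains it for all large $N$ (Corollary 2).

## II. Swarm model

Throughout, $c,C>0$ denote absolute constants that may change between occurrences.

### A. Finite swarm model

A configuration $(x_\alpha)_{\alpha\le N}$ in $\mathbb R^2$ is *collision-free* if its points are at least $2r$ apart. A *motion* is a family of Lipschitz paths that is collision-free at all times. We study one decision epoch $[0,1]$, without walls.

Let $\omega=2\sqrt3\,r^2$, the area per disc in the hexagonal packing. In a collision-free configuration, let $V_\alpha$ be the part of the Voronoi cell of $x_\alpha$ within distance $2r/\sqrt3$ of $x_\alpha$. We use Thue's bound

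$$|V_\alpha|\ge\omega. \tag{1}$$

Indeed, $V_\alpha$ is a disc with disjoint caps removed, each subtending at most $\pi/3$. It therefore retains at least the fraction $\sin(\pi/3)/(\pi/3)$ of the disc, see [10].

### B. Mean-field swarm model

Let $\mu_0$ be uniform on $\mathcal X=[-2,2]^2$, and let $\mathcal U$ be the closed unit disc. Consider the policy that samples each action from a fixed law $\nu$ on $\mathcal U$. We fix the radius by

$$N\omega=16(1-\delta),\qquad 0\le\delta\le\tfrac12,$$

so that $\delta=0$ is close packing. The density of the planned flow never exceeds its initial maximum.

Define $\eta_N(\nu,\delta)$ as the infimum of all $\eta$ for which some motion on $[0,1]$ has the following two properties:

- All speeds are at most $1+\eta$.
- The empirical law of $(x_\alpha(0),\,x_\alpha(1)-x_\alpha(0))$ is within Wasserstein distance $W_1\le\eta$ of $\mu_0\otimes\nu$.

**Remark 1.** The second quantity is the optimality gap for the Lipschitz reward $-W_1(\cdot,\mu_0\otimes\nu)$, evaluated on the realized movements. This is a state-action version of the Formation task in [1]. The planner may choose the initial positions and decide which agent takes which action.

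For unit vectors $v_1,\dots,v_k$, put $d_{ab}=|v_a-v_b|$ and $K=k^{1000}$. Call the vectors *generic* if:

- $d_{ab}\ge1/K$ for $a\ne b$;
- for any two different multisets of four unordered pairs of distinct indices, the corresponding sums of $\log d_{ab}$ differ by at least $1/K$.

The usual greedy construction of Sidon sets provides such vectors. Write $v(\lambda)=(1-\lambda^2,2\lambda)/(1+\lambda^2)$.

**Lemma 1.** *Let $k\ge3$, and let $I_1,\dots,I_k\subset[0,1]$ be intervals of length $1/k$, with repetitions allowed. There are $\lambda_j\in I_j$ such that the vectors $v(\lambda_j)$ are generic.*

*Proof.* Choose distinct $\lambda_j\in I_j\cap k^{-20}\mathbb Z$ successively, so that different multisets always have different products. We have

$$|v(\lambda)-v(\lambda')|^2=\frac{4(\lambda-\lambda')^2}{(1+\lambda^2)(1+\lambda'^2)}.$$

Each new point must avoid at most $k^{16}$ equations between products. Cancel common pairs in such an equation. If the new point disappears, the equation fails by induction. Otherwise the squared quotient of its sides is a rational function of the new parameter, of degree at most $16$, with a zero or pole at an earlier parameter. Thus at most $16k^{16}+k<k^{19}$ values are forbidden, and a choice remains.

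At the end, $d_{ab}\ge k^{-20}$. Every squared quotient is a ratio of distinct positive integers at most $(4k^{80})^8$, which gives the required gap. ∎

## III. Methodology

We first prove an estimate for waves in generic directions. It implies that streams separate only by a bounded factor across a long range of scales, which gives the lower bound. We then construct a matching subroutine.

### A. A third-moment estimate

For a kernel $\phi$ on $\mathbb R^2$, write $\phi_s=s^{-2}\phi(\cdot/s)$. Let $\Phi(x)=(1+|x|)^{-10}$. Any fixed Schwartz kernel is bounded by a multiple of $\Phi$, and $\Phi_s*\Phi_{s'}\asymp\Phi_s$ for $s\ge s'$.

**Lemma 2.** *Let $v_1,\dots,v_k$ be generic with $k$ large, and let $M\ge K^3$ and $L>0$. Fix $i$. For $a\ne i$, let $g_a$ be a real Schwartz function on $\mathbb R^2$ with Fourier support in*

$$\{\xi:\ 1/L\le|\xi|\le M/L,\quad |\xi\cdot(v_a-v_i)|\le2/(M^3L)\}.$$

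*Then $g=\sum_ag_a$ satisfies, with an absolute constant,*

$$\Big|\int g^3-\sum_a\int g_a^3\Big|\le C\int(g^2*\Phi_L)^{3/2}.$$

*Proof.* Rescale to $L=1$ and put $Q=M^2$.

*Step 1: Resonances.* Frequencies of $g_a$ lie within angle $CKM^{-3}$ of the line $(v_a-v_i)^\perp$. By the inscribed angle theorem, the angle between the lines for $a$ and $b$ has sine $d_{ab}/2$. If frequencies $\xi_a,\xi_b,\xi_c$ sum to zero, then

$$|\xi_a|\sin\angle(\xi_a,\xi_c)=|\xi_b|\sin\angle(\xi_b,\xi_c).$$

For $a=c\ne b$, the left side is at most $CKM^{-2}$ and the right side is at least $1/(4K)$, which is impossible. Hence only triples of distinct indices contribute to the difference in the lemma.

Use a smooth radial partition of unity to split $g_a$ into pieces $g_{\mathbf a}$, indexed by $\mathbf a=(a,n_{\mathbf a})$ with integer $n_{\mathbf a}\ge0$. On the Fourier support of a piece, $|Q\log|\xi|-n_{\mathbf a}|\le1$. Call $(\mathbf a,\mathbf b,\mathbf c)$ *resonant* if $a,b,c$ are distinct and the three supports contain frequencies summing to zero. In that case

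$$n_{\mathbf a}-n_{\mathbf b}=Q\log(d_{bc}/d_{ac})+O(1), \tag{2}$$

and likewise for all permutations.

*Step 2: Counting.* Consider resonant triples $(\mathbf a,\mathbf b,\mathbf c)$ and $(\mathbf a',\mathbf b,\mathbf c')$ with $c\ne c'$. By (2),

$$n_{\mathbf a}-n_{\mathbf a'}=Q\log\frac{d_{bc}\,d_{a'c'}}{d_{ac}\,d_{bc'}}+O(1).$$

Given $\mathbf a,\mathbf a'$, the logarithm is determined up to $C/Q<1/K$. By genericity, this determines the quotient as a formal expression, up to cancellation of equal pairs. Neither $\{b,c\}$ nor $\{b,c'\}$ cancels. So $b,c,c'$ have $O(1)$ possible values, and by (2) so do $\mathbf b,\mathbf c,\mathbf c'$. Symmetrically, if $a\ne a'$, then $\mathbf c,\mathbf c'$ leave $O(1)$ choices for the rest.

For any two resonant triples sharing $\mathbf b$, one of the two orderings of $\mathbf a',\mathbf c'$ satisfies both $a\ne a'$ and $c\ne c'$. Let $\sum'$ run over pairs of triples satisfying both conditions. For numbers $y_{\mathbf a}\ge0$,

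$$\sum_{\mathbf b}\Big(\sum_{\mathbf a,\mathbf c:\ \rm resonant}y_{\mathbf a}y_{\mathbf c}\Big)^2
\le{\sum}'\big(y_{\mathbf a}^2y_{\mathbf a'}^2+y_{\mathbf c}^2y_{\mathbf c'}^2\big)
\le C\Big(\sum y_{\mathbf a}^2\Big)^2.$$

This is a weighted form of the Kővári–Sós–Turán count [11]. Take $y_{\mathbf a}=|g_{\mathbf a}(x)|$ and apply Cauchy–Schwarz in $\mathbf b$. With $S=\sum|g_{\mathbf a}|^2$, we obtain

$$\Big|\int g^3-\sum_a\int g_a^3\Big|\le C\int S^{3/2}.$$

*Step 3: The square function.* We follow a standard argument, cf. [12]. For dyadic $R\in[1,2M]$, consider the pieces with $R\le e^{n_{\mathbf a}/Q}<2R$. Each has Fourier support in two discs of radius $CR/Q$. The doubled discs have bounded overlap and miss the supports of $\hat g_b$ for $b\ne a$.

Hence $g_{\mathbf a}=(D_Rg)*\kappa_{\mathbf a}$, where $D_R$ is a smooth projection to $|\xi|\asymp R$ and $\hat\kappa_{\mathbf a}$ is a smooth bump on the doubled discs. Plancherel's theorem, applied to derivatives of order at most five, gives

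$$\int\Big|\sum z_{\mathbf a}\kappa_{\mathbf a}\Big|^2\Phi_{Q/R}^{-1}\le C\sum|z_{\mathbf a}|^2$$

for all coefficients $z_{\mathbf a}$. By Cauchy–Schwarz and duality, these pieces contribute at most $C|D_Rg|^2*\Phi_{Q/R}$ to $S$. Since $Q/R\ge1$,

$$S\le C\sum_R\big(|D_Rg|^2*\Phi\big)*\Phi_{Q/R}.$$

For unit squares $I,I'$, we also have

$$\sum_R\|D_R(g1_I)\|_{L^2(I')}^2\le C(1+\operatorname{dist}(I,I'))^{-100}\|g\|_{L^2(I)}^2.$$

This follows from Plancherel's theorem for neighboring squares and from kernel decay for the others. Summing over squares gives $\sum_R|D_Rg|^2*\Phi\le Cg^2*\Phi$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For every $f\ge0$,

$$\int fS\le C\int(\mathcal Mf)(g^2*\Phi)\le C\|f\|_3\|g^2*\Phi\|_{3/2}.$$

Duality completes the proof. ∎

### B. A lower bound for all motions

**Theorem 1.** *There are absolute integers $B$ and $k_0>e^{8B}$ with the following property. Suppose $k_0\le k\le N^{1/(4B)}$ and $0\le\delta\le k^{-B}$. If $\nu$ is uniform on $k$ generic unit vectors, then*

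$$\eta_N(\nu,\delta)\ge\min\{k^{-B},\,N^{-B/\log k}\}.$$

*Proof.* Let $\eta$ be this minimum, and suppose that a motion achieves it. Put

$$\beta=k^{-B/4},\qquad M=\eta^{-1/100}.$$

We take $B\ge10^6$ large and then $k_0$ large. No constant in this proof depends on either. We have $r\le\eta$, $M\ge K^3$, and $K^4(\delta+r+\sqrt\eta)\le\beta$.

*Step 1: The streams fill space.* Let $u_\alpha=x_\alpha(1)-x_\alpha(0)$. Assign agent $\alpha$ to the class $j(\alpha)$ whose velocity is nearest to $u_\alpha$. The mean of $|u_\alpha-v_{j(\alpha)}|$ is at most $\eta$. As $|v_j|=1$,

$$\int_0^1|\dot x_\alpha-v_{j(\alpha)}|^2dt\le(1+\eta)^2+1-2u_\alpha\cdot v_{j(\alpha)}\le3\eta+2|u_\alpha-v_{j(\alpha)}|.$$

Consequently,

$$\omega\sum_\alpha\int_0^1|\dot x_\alpha-v_{j(\alpha)}|\,dt\le C\sqrt\eta. \tag{3}$$

Let the measure $m_j(t)$ give mass $\omega$ to each agent of class $j$. The empirical law of $(x_\alpha(0),v_{j(\alpha)})$ is within $2\eta$ of $\mu_0\otimes\nu$, and the velocities are $1/K$ apart. Together with (3), this gives

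$$\Big|\int\varphi\,dm_j(t)-\frac{1-\delta}{k}\int_{\mathcal X+tv_j}\varphi\Big|\le CK\sqrt\eta\,\|\varphi\|_{W^{1,\infty}}. \tag{4}$$

Let $f_j(t,\cdot)$ be the indicator of the union of the sets $V_\alpha$ of class $j$. The function $z=1-\sum_jf_j$ indicates the remaining *void*. Sum (4) over $j$, with a smooth cutoff $\varphi\ge0$ supported in $[-1,1]^2$ and equal to one on $Y=[-\frac34,\frac34]^2$. Comparing with

$$\int\varphi=\int\varphi z+\sum_\alpha|V_\alpha|\varphi(x_\alpha)+O(r)$$

and using (1), we find at every time that

$$\int_Yz+\sum_{x_\alpha\in Y}(|V_\alpha|-\omega)\le C\beta/K^2. \tag{5}$$

Fix a nonzero smooth function $0\le w\le1$ supported in $(0,1)\times[-\frac12,\frac12]^2$, and put $F_j=wf_j$. Fix a Schwartz probability density $\phi$ with Fourier support in the unit disc. From now on, convolutions act in space and norms are taken over space-time $\mathbb R^3$. We measure segregation at scale $\ell$ by

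$$E(\ell)=\sum_j\|F_j*\phi_\ell\|_3^3.$$

*Step 2: The streams are segregated at a small scale.* Suppose two agents have distance in $[2.6r,3r]$. By the parallelogram law, their midpoint is at least $1.3r$ from every agent. The disc of radius $0.1r$ around it is therefore void. These discs have bounded overlap. By (5), at each time there are at most $C\beta/(K^2\omega)$ such pairs with an agent in $[-0.7,0.7]^2$.

Let $\varphi_1\ge0$ be a smooth cutoff supported in that square and equal to one on $Y'=[-0.6,0.6]^2$. Let $\chi\ge0$ be smooth, equal to one on $[0,2.6]$ and zero beyond $3$. Define

$$\Psi(t)=\omega\sum_{\alpha\ne\alpha'}\varphi_1(x_\alpha)\,\chi\!\Big(\frac{|x_\alpha-x_{\alpha'}|}{r}\Big)\,(x_\alpha-x_{\alpha'})\cdot(v_{j(\alpha)}-v_{j(\alpha')}).$$

Each agent has $O(1)$ neighbors within $3r$, so $|\Psi|\le Cr$. The main term of $\dot\Psi$ is $\omega\sum\varphi_1\chi\,|v_{j(\alpha)}-v_{j(\alpha')}|^2$. The other terms have the following time integrals:

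- $O(r)$ from differentiating $\varphi_1$;
- $O(\beta/K^2)$ from differentiating $\chi$;
- $O(\sqrt\eta)$ from the velocity errors in (3).

Let $n(t)$ count pairs of different classes within distance $2.6r$ that have an agent in $Y'$. Since $d_{ab}\ge1/K$, we conclude that $\omega\int n(t)\,dt\le C\beta$.

Now let $|y|\le r/10$. If $f_j(t,x)\ne f_j(t,x+y)$ for some $j$, then one of the two points is void, or their agents have different classes and distance below $2.6r$. Hence $\sum_j\|F_j-F_j(\cdot,\cdot+y)\|_1\le C\beta$. Splitting longer shifts into short ones and averaging gives

$$\sum_j\|F_j-F_j*\phi_\ell\|_1\le C\beta(1+\ell/r).$$

Also $\sum_j\|F_j\|_3^3=\int w^3(1-z)\ge c$. Therefore

$$E(\ell_*)\ge c,\qquad\text{where }\ell_*=r/\sqrt\beta\le M^{-5}. \tag{6}$$

*Step 3: Segregation grows slowly.* We claim that, for an absolute $C_*\ge1$,

$$E(\ell)\le C_*\big(E(M\ell)+k^{-2}\big)\qquad(\ell_*\le\ell\le M^{-5}). \tag{7}$$

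Put $L=M\ell$. Let $\Pi$ be a smooth radial spatial Fourier cutoff, equal to one on $|\xi|\le1/L$ and zero beyond $2/L$. Set

$$h_j=(1-\Pi)(F_j*\phi_\ell),\qquad U_j=F_j*\Phi_L.$$

Positivity of $F_j$ and the bound $\Phi\le C\phi*\Phi$ give

$$h_j\ge-CU_j,\qquad |h_j|*\Phi_L\le CU_j,\qquad\sum_j\|U_j\|_3^3\le CE(L). \tag{8}$$

Let $A_j$ be the space-time Fourier multiplier $\vartheta\big(M^3L(\xi_0+\xi\cdot v_j)\big)$, where $\xi_0$ is the time frequency. Here $0\le\vartheta\le1$ is smooth, even, supported in $[-1,1]$, and $\vartheta(0)=1$. Thus $A_j$ averages along $(1,v_j)$ over a length $M^3L$, and it is uniformly bounded on every $L^p$.

We first bound

$$e:=\Big\|\sum_jh_j\Big\|_2+\sum_j\|(1-A_j)h_j\|_2.$$

Since $\sum_jF_j=w-wz$, we have $\|\sum_jh_j\|_1\le C(L+\beta)$. Next let $G_j=(wm_j)*\phi_\ell$. By (5),

$$\|F_j*\phi_\ell-G_j\|_1\le C(\beta+r/\ell)\le C\sqrt\beta.$$

Differentiating $G_j$ and using (3) gives $\|(\partial_t+v_j\cdot\nabla)G_j\|_1\le C(1+\sqrt\eta/\ell)$. Hence

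$$\|(1-A_j)h_j\|_1\le C\big(\sqrt\beta+M^4\ell+M^4\sqrt\eta\big)\le Ck^{-B/100}.$$

The functions in the definition of $e$ are bounded by $C$. It follows that $e\le Ck^{1-B/200}\le Ck^{-5}$.

For $i\ne j$, define $g_{ij}=A_iA_jh_i$ and $g_i=\sum_{j\ne i}g_{ij}$. At each time, the functions $(g_{ij})_{j\ne i}$ satisfy the hypotheses of Lemma 2. The frequency regions in that lemma are disjoint, so any three distinct operators $A_j$ together annihilate $h_i$. Therefore

$$A_i\prod_{j\ne i}(1-A_j)h_i=A_ih_i-g_i.$$

Substitute $h_i=\sum_lh_l-\sum_{l\ne i}h_l$ on the left. All factors commute and are $L^2$ contractions, so $\|h_i-g_i\|_2\le e$. Similarly,

$$g_{ij}+g_{ji}=A_iA_j\Big(\sum_lh_l-\sum_{l\ne i,j}(1-A_l)h_l\Big),$$

so $\|g_{ij}+g_{ji}\|_2\le e$.

All $h_i$ and $g_{ij}$ have $L^2$ and $L^\infty$ norms at most $C$. In particular, *the diagonal third moments cancel in pairs*:

$$\Big|\sum_{i\ne j}\int g_{ij}^3\Big|\le Ck^2e.$$

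Apply Lemma 2, integrate in time and sum over $i$. Replacing $g_i$ by $h_i$ costs a constant factor on the right and an additive error $Ck^3e$. Thus

$$\sum_i\int h_i^3\le C\sum_i\int(h_i^2*\Phi_L)^{3/2}+Ck^{-2}.$$

By Cauchy–Schwarz and (8), we have $(h_i^2*\Phi_L)^2\le CU_i\,(|h_i|^3*\Phi_L)$. The first inequality in (8) gives $|h_i|^3\le h_i^3+CU_i^3$. For $H=\sum_i\|h_i\|_3^3$, Hölder's inequality now yields

$$H\le CE(L)+CE(L)^{1/4}H^{3/4}+Ck^{-2}.$$

Hence $H\le C(E(L)+k^{-2})$. Since $F_j*\phi_\ell\le|h_j|+CU_j$, this proves (7).

*Step 4: Iteration.* Choose $n$ with $L=M^n\ell_*\in(M^{-5},M^{-4}]$. At this scale the streams are still mixed, because (4) gives

$$F_j*\phi_L\le Cm_j*\Phi_L\le C/k+CK\sqrt\eta\,L^{-3}\le C/k.$$

As $\sum_j\|F_j\|_1\le C$, we get $E(L)\le Ck^{-2}$. Moreover $M^n\le1/r\le N$, so $n\le100(\log k)/B$. If $B\ge100\log(2C_*)$, then (6) and (7) imply

$$c\le E(\ell_*)\le C(2C_*)^nk^{-2}\le C/k.$$

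This is false for $k\ge k_0$. ∎

### C. Collision avoidance subroutine

The subroutine alternates straight flight with short rearrangements. Let $q$ be a large even integer and $\varepsilon=1/q$. Let $\Lambda$ be the hexagonal lattice with spacing $h=2r(1+\varepsilon)$ and horizontal rows. Tile the plane by half-open rectangular *cells* of size $q^2h\times q^2h\sqrt3/2$, each containing $q^4$ sites. A configuration is *parked* if it occupies distinct sites and leaves a site vacant in every cell.

**Lemma 3.** *There is a fixed integer power $\Gamma$ of $q$ such that the following motions are possible at unit speed.*

*(a) A configuration with separation $2r(1+10\varepsilon)$ can be parked in time $\Gamma r$.*

*(b) Let $x,y$ be collision-free configurations on $\Lambda$, one of them parked, with $|x_\alpha-y_\alpha|\le D$ for all $\alpha$. Then $x$ can be moved to $y$ in time $\Gamma(D+r)$.*

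*Proof.* We first describe a *local move*. Suppose two $h$-separated configurations differ only in agents that lie, in both, within one disc of radius $R=q^3r$.

Consider the radial map about its center that sends $s$ to $100s$ for $s\le2R$. Beyond that it has slope $1/(1+\varepsilon)$ until it meets the identity at radius $O(qR)$, and then equals the identity. Its linear interpolations with the identity have $(1+\varepsilon)$-Lipschitz inverses, so we can apply it without collisions.

In the enlarged disc, each of the two configurations now has separation $200r$. Every agent that must move steps aside by $10r$, to a point at least $5r$ from all targets. One of two opposite steps has this property. These agents then travel to their targets one at a time along straight lines, detouring around other agents on circles of radius $2r$. Finally we undo the radial map.

A local move takes time $q^Cr$, and moves whose centers are $q^5r$ apart can run simultaneously. Each family of local moves below splits into $q^C$ such batches.

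(a) Contract the contents of each cell toward its center by the factor $1-\varepsilon$. No coordinate difference shrinks by a greater proportion, so the separation remains at least $h$. Afterwards all agents are at least $h$ from the cell boundaries. By (1), each cell contains at most

$$q^4(1+Cq^{-2})\frac{(1+\varepsilon)^2}{(1+10\varepsilon)^2}<q^4$$

agents. One local move per cell places them on its sites.

(b) Rows and zigzag columns make $\Lambda$ a grid graph. Swapping the contents of adjacent sites is a local move. Every permutation of an $n\times n$ grid is a product of at most $3n$ rounds of disjoint adjacent swaps [13]. We can therefore permute any disjoint family of $n\times n$ boxes in time $q^Cnr$.

By time reversal, assume that $x$ is parked. Group the cells into boxes with $n\asymp q^5(1+D/r)$. At most $Cn(1+D/r)\le n^2q^{-4}$ agents must enter any box. Thus each can be assigned its own initially vacant site there. These agents come from adjacent boxes, so we can transfer them in four rounds, using the four tilings by $2\times2$ blocks of boxes. One permutation within each box finishes the motion. ∎

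The hypothesis of the next theorem says that a static subroutine, as in [1], could repair each snapshot separately.

**Theorem 2.** *Let $r\le\tau\le\tau_0$, where $\tau_0>0$ is absolute. Let $x^0,x^1$ be collision-free configurations in $[-4,4]^2$. Suppose the commands $u_\alpha=x^1_\alpha-x^0_\alpha$ lie in $\mathcal U$ and take at most $k$ values, where $k\ge2$. Suppose also that each $x^0+tu$, $t\in[0,1]$, can be made collision-free by displacing every agent by at most $\tau$.*

*Then there is a motion from $x^0$ to $x^1$ in unit time, with speeds at most $1+\eta$ and $|x_\alpha(t)-x^0_\alpha-tu_\alpha|\le\eta$, where*

$$\eta=C\min\big\{\tau^{c/\log k},\ e^{-c\sqrt{\log(1/\tau)}}\big\}.$$

*Proof.* Put $P=q^2\Gamma$ and $m=\lceil\log_2\min\{k,P^5\}\rceil$. We achieve $\eta=C\varepsilon$ whenever $\tau\le P^{-30m}$. Since $m\le C\min\{\log k,\log q\}$, the largest admissible $q$ gives the claim. Set $T_0=1$, $\gamma=P^{-7}$ and

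$$\ell_s=P^{-1-25s},\qquad T_{s+1}=P^{-15}\ell_s,\qquad p_s=P^{-17}\ell_s.$$

*Step 1: Preparation.* Dilate the plan by $1+10\varepsilon$, and mark dilated quantities by a tilde. Round the commands $\tilde u_\alpha$ first to $P^{-2}\mathbb Z^2$ and then to $T_m^{-1}\Lambda$. This changes them by at most $2P^{-2}$ and leaves at most $2^m$ velocities $v_j$. Add empty classes to obtain exactly $2^m$.

Give each agent mass $(1+\varepsilon)^2\omega$, the area per site of $\Lambda$. For $s=0,\dots,m$, we construct densities $\rho_j^s(t,\cdot)$ carrying the mass of class $j$, with these properties:

- **(A)** On each interval $[nT_s,(n+1)T_s)$, the density $\rho_j^s$ translates with velocity $v_j$. It is $C/\ell_s$-Lipschitz in space.
- **(B)** $\sum_j\rho_j^s\le1-2\varepsilon+s2^{m+1}\gamma\le1-\varepsilon$.
- **(C)** Classes in the same dyadic block of $2^s$ indices have supports at least $\ell_s$ apart at all times.

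Let $\theta$ be a smooth probability density supported in the unit disc. For $s=0$, spread each agent's mass by $\theta_{\ell_0}$ around $\tilde x^0_\alpha+tv_j$. By the hypothesis and (1), we can assign to these points disjoint sets of area $(1+10\varepsilon)^2\omega$, each within distance $CP^{-2}$ of its point. Comparing sums with integrals gives

$$\sum_j\rho_j^0\le(1+C/P)\frac{(1+\varepsilon)^2}{(1+10\varepsilon)^2}\le1-2\varepsilon.$$

The same comparison bounds the gradients. Property (C) is empty for $s=0$.

*Step 2: One stage of lanes.* Write $T=T_{s+1}$ and $p=p_s$, and fix a time $t_0\in T\mathbb Z\cap[0,1)$. In a block of $2^{s+1}$ indices, consider each pair with $i$ in the first half and $j$ in the second.

Choose a unit vector $\mathbf n\perp v_i-v_j$. Partition the plane into segments parallel to $\mathbf n$, on which $\mathbf n\cdot x$ ranges over an interval $[lp,(l+1)p)$ with $l\in\mathbb Z$. Call a segment *active* if it is within $\ell_s/4$ of both supports at time $t_0$. By (C), active segments of different pairs in the block are disjoint.

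Let $\bar\rho_i,\bar\rho_j$ be the mean densities on an active segment. Divide the segment into four consecutive parts in the proportions

$$\bar\rho_i:\gamma:\bar\rho_j:\gamma.$$

Spread its mass of class $i$ uniformly over the first part, and its mass of class $j$ over the third. Leave all other mass in place. Then let each class translate with its own velocity for time $T$.

We claim that classes $i$ and $j$ remain $\gamma p/4$ apart during this time. Otherwise, trace two closer points back to time $t_0$. Their distance is then at most $4T$, so both lie on active segments of this pair. Their $\mathbf n$-coordinates still differ by less than $\gamma p/4$, because $\mathbf n\perp v_i-v_j$.

By (A), the means on the two segments differ by at most $CP^{-15}$. The relative positions of the dividing points therefore differ by at most $CP^{-15}/\gamma=C\gamma/P$. Both gaps have relative length at least $\gamma/2$. So the two $\mathbf n$-coordinates differ by at least $\gamma p/4$ modulo $p$, a contradiction.

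Classes in the same half remain $\ell_s-2p$ apart. At any $(t,x)$, at most one class of the block is thus present. Its density is either unchanged or equals

$$\bar\rho_i+\bar\rho_j+2\gamma\le\rho_i^s(t,x)+\rho_j^s(t,x)+3\gamma.$$

Summing over blocks gives (B). Define $\rho_j^{s+1}$ by convolving with $\theta_{\ell_{s+1}}$. This preserves (B) and gives (A). Since $\gamma p=P\ell_{s+1}$, it also gives (C). At every time, $\rho_j^{s+1}$ is obtained from $\rho_j^s$ by moving mass a distance at most $2p_s$.

*Step 3: From densities to agents.* At stage $m$, all classes are $\ell_m$ apart. Consider an interior time $t_n=nT_m$, and let $s$ be least with $t_n\in T_{s+1}\mathbb Z$. The densities $\rho_j^s$ do not jump at $t_n$. Hence the jump of $\rho_j^m$ is realized by a coupling that moves mass at most $J_n=8p_s$. Therefore

$$\sum_nJ_n\le8\sum_{s<m}p_s/T_{s+1}=8mP^{-2}.$$

The cell diameter $\Delta$ is at most $\ell_m/4$. At each $t_n$, a cell meets at most one class. By (B), it holds the mass of at most $q^4-1$ agents.

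For each class, form a layered network. Its sources are the agents, each with supply one, and its layers are the cells at times $0,T_m,\dots,1-T_m$. Give each cell capacity $q^4-1$. Include exactly the edges used by the initial spreading, the translations and the couplings above. These define a feasible fractional flow. By integrality of network flows, there is a feasible integral one.

Each agent thus receives a cell at each of these times. Give it its own site in that cell. The resulting configurations are parked.

From each of them, all agents can fly with their class velocities for time $T_m$. Agents of one class move rigidly, and different classes remain $\ell_m-2\Delta\ge h$ apart. Each flight ends on $\Lambda$, because $T_mv_j\in\Lambda$. The next assigned site is within $J_n+2\Delta$, and

$$\sum_n(J_n+2\Delta+r)\le8mP^{-2}+\ell_m/T_m\le C/P.$$

The first assigned site is within $C/P$ of $\tilde x_\alpha^0$. All flights therefore stay within $C/P$ of the dilated plan.

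*Step 4: Assembly.* Dilate $x^0$, park it by Lemma 3(a), and move to the first assigned sites by Lemma 3(b). Alternate the flights with further applications of Lemma 3(b). Reach $x^1$ by the initial procedure in reverse.

The dilations take time $C\varepsilon$, and all rearrangements together take time $C\Gamma/P\le C\varepsilon$. The total duration and the speeds are thus at most $1+C\varepsilon$. Rescaling time to $[0,1]$ proves both assertions. ∎

## IV. Example problems

### A. Problems

For any law $\nu$ on $\mathcal U$ and any $0\le\delta\le\frac12$, we build an instance of Theorem 2. Let $\Lambda'$ be the hexagonal lattice with area $16/N$ per site, whose spacing is at least $2r$. Start the agents on the $N$ sites nearest the origin in the maximum norm.

Put $b=\lceil N^{1/4}\rceil$. Assign one command from the support of $\nu$ to each of the $b^2$ cosets of $b\Lambda'$. By rounding the masses of squares of side $N^{-1/8}$, we can make their empirical law $CN^{-1/8}$-close to $\nu$. Then round each command to a nearest point of $b\Lambda'\cap\mathcal U$.

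The target configuration is collision-free, since each coset is translated onto itself. For the same reason, rounding $tu_\alpha$ to $b\Lambda'$ repairs the snapshot at time $t$, with $\tau=CN^{-1/4}$. The empirical state-action law is within $CN^{-1/8}$ of $\mu_0\otimes\nu$. Theorem 2 therefore gives, for large $N$,

$$\eta_N(\nu,\delta)\le e^{-c\sqrt{\log N}}. \tag{9}$$

If $\nu$ is supported on $k\ge2$ points, it also gives $\eta_N(\nu,\delta)\le CN^{-c/\log k}$.

### B. Results

**Corollary 1.** *Fix $k\ge k_0$ and $0\le\delta\le k^{-B}$, and let $\nu$ be uniform on $k$ generic unit vectors. For all large $N$,*

$$N^{-B/\log k}\le\eta_N(\nu,\delta)\le N^{-c/\log k}.$$

*Proof.* Combine Theorem 1 with the preceding upper bound, decreasing $c$ to absorb the prefactor. ∎

Thus no single polynomial exponent is valid for all finite action sets and all densities strictly below close packing.

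**Corollary 2.** *There is a law $\nu_*$ on the unit circle, independent of $N$, such that for all large $N$,*

$$e^{-C\sqrt{\log N}}\le\eta_N(\nu_*,0)\le\sup_\nu\eta_N(\nu,0)\le e^{-c\sqrt{\log N}}.$$

*Proof.* The upper bound is (9). Starting from $k_0$, put $k_{n+1}=k_n^{2B}$. We construct generic sets of size $k_n$ by Lemma 1. Given the $n$-th set, use for each of its parameters $k_{n+1}/k_n$ copies of an interval of length $1/k_{n+1}$ containing that parameter.

The map $v$ is $2$-Lipschitz. So the uniform laws $\nu_n$ on these sets satisfy $W_1(\nu_n,\nu_{n+1})\le2/k_{n+1}$. They converge to a law $\nu_*$ with $W_1(\nu_n,\nu_*)\le4k_n^{-2B}$.

Given a large $N$, take the least $n$ with $\log k_n\ge\sqrt{\log N}$. Then $\log k_n\le2B\sqrt{\log N}$, so Theorem 1 applies, and its minimum equals $k_n^{-B}$. By the triangle inequality,

$$\eta_N(\nu_*,0)\ge k_n^{-B}-4k_n^{-2B}\ge e^{-C\sqrt{\log N}}.\qquad∎$$

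Both lower bounds exceed the distributional error $CN^{-1/8}$ of the instances in Section IV-A. On those instances they must therefore be paid in speed. Hence both rates in Theorem 2 are optimal up to the constants in the exponents. For $\nu_*$, every command has length at most one and every snapshot can be repaired by a displacement $O(N^{-1/4})$. Nevertheless, the minimum makespan at unit speed is $1+\exp(-\Theta(\sqrt{\log N}))$.

## V. Conclusion

Randomized mean-field commands can be executed with a vanishing speed reserve even at close packing. In the worst case, however, the reserve and the state-action error cannot both vanish faster than $\exp(-C\sqrt{\log N})$. A guarantee in the style of [1] that covers continuous collision-free motion, Lipschitz state-action rewards and all densities up to close packing can therefore have no polynomial rate.

The results are asymptotic, with large constants, and the subroutine is centralized and ignores inertia. The lower bounds use specially chosen action laws and densities near close packing. We do not know whether polynomial rates also fail for smooth action laws, or for some fixed law at a fixed density below close packing.
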